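\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{{\mathrm{E}}}
\newcommand{\pr}{{\mathrm{P}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf An Elementary Derivation of Nonparametric Mediation Bounds under Unmeasured Confounding and Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When trial participants do not follow their assignment and the mediator is confounded, the average causal mediation effect (ACME) and the natural direct effect (NDE) can only be bounded. Liang and Wu (2025) obtained such bounds by enumerating the dual vertices of a linear program in $256$ unknowns. In this paper, we give a short proof that uses neither linear programming nor a computer. Validity follows from one inequality for individuals, and sharpness from one explicit population. The same two steps give the sharp bounds for compliers. The proof also shows that the original population bounds need two corrections: four of the eight contain a spurious term, and the NDE bounds must be widened if defiers are allowed. We prove the corrected result and give counterexamples to the uncorrected one. The bounds under further monotonicity assumptions are also derived by hand.
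\end{abstract}

\section{Introduction}
\label{sec:intro}

Mediation analysis asks how much of the effect of a treatment is carried by an intermediate variable. The answer is usually expressed through the average causal mediation effect (ACME) and the natural direct effect (NDE) \citep{robins1992,pearl2001,imai2010}. Both involve the outcome under one treatment with the mediator held at its value under the other. Randomizing the treatment does not identify the mean of this outcome, and noncompliance removes even that randomization.

\citet{sjolander2009} found the sharp bounds for binary variables under perfect compliance. \citet{liang2025} treated noncompliance, with the assignment as an instrumental variable. Their main result is a list of eight bounds on the ACME and the NDE, stated to be valid whether or not there are defiers and to be sharp when there are none. They also gave sharp bounds for compliers. Both papers use the symbolic linear programming method of \citet{balke1997}. With noncompliance the program has $256$ unknowns and $17$ equality constraints, and the bounds are the output of a vertex enumeration that a reader cannot practically check by hand. We know of no other derivation of them.

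In this paper, we replace the enumeration by a direct argument. Two symmetries reduce the eight bounds to two, both of which concern the nested outcome $Y(1,M(0))$. This outcome equals the ordinary treated outcome when the treatment leaves the mediator unchanged, and is unrestricted otherwise. The first fact gives an inequality whose expectation is the bound, and the second gives a population that attains it. No earlier bound is used; those of \citet{sjolander2009} come out as the case of perfect compliance.

The result of \citet{liang2025} cannot be proved exactly as printed, because it is false in two respects. First, four of the eight bounds contain an extra term and can fail even without defiers. Second, the NDE bounds can fail in the presence of defiers. We prove that the other four bounds are valid and sharp without defiers exactly as printed, and that the same is true of the first four once the extra term is deleted. We also prove that the ACME bounds remain valid with defiers, and we determine how the NDE bounds must be widened.

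The tools are familiar. The identification of complier distributions is due to \citet{imbens1997}, and the conditions for a model without defiers to fit the data to \citet{balke1997} and \citet{kitagawa2015}. \citet{richardson2010} and \citet{huber2017} bounded total effects by working within compliance types. Our inequality is a version of that of \citet{frechet1935}. Bounds of this type on natural effects were given by \citet{robins2010} and \citet{miles2017} for a mediator without unmeasured confounding; see also \citet{breum2025}, who note that adding Fr\'echet bounds need not preserve sharpness. What we add is a single construction that attains all the relevant inequalities at once, and an exact account of where they fail for defiers.

Section \ref{sec:setup} sets up the model. Sections \ref{sec:pop} and \ref{sec:local} state the population and local bounds. Section \ref{sec:examples} contains the counterexamples, and Section \ref{sec:remarks} some closing remarks. The complete proof of the main results is in Appendix A. Appendix B treats the further monotonicity assumptions.

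\section{Problem Setup}
\label{sec:setup}

\subsection{Data Generating Mechanism}

The assignment $Z$, the treatment $A$, the mediator $M$ and the outcome $Y$ are binary, with $0<\pr(Z=1)<1$. Their potential values $A(z)$, $M(z,a)$ and $Y(z,a,m)$ produce the data through $A=A(Z)$, $M=M(Z,A)$ and $Y=Y(Z,A,M)$. We number the assumptions as in \citet{liang2025}.

\begin{assumption}[Exclusion restriction]\label{a1}
$M(z,a)=M(a)$ and $Y(z,a,m)=Y(a,m)$ do not depend on $z$.
\end{assumption}

\begin{assumption}[Relevance]\label{a2}
$\pi=\E[A(1)-A(0)]$ is nonzero.
\end{assumption}

\begin{assumption}[Randomized assignment]\label{a3}
$Z$ is independent of the vector of all potential values.
\end{assumption}

\begin{assumption}[No defiers]\label{a4}
$A(1)\geq A(0)$ almost surely.
\end{assumption}

Let $S=A(1)-A(0)$. Compliers have $S=1$ and defiers have $S=-1$. The remaining individuals are always-takers, with $A(0)=A(1)=1$, or never-takers, with $A(0)=A(1)=0$. By a \emph{model} we mean a joint distribution of the eight variables $A(z)$, $M(a)$ and $Y(a,m)$, with $Z$ drawn independently.

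\subsection{Parameters of Primary Interest}

The individual mediation and direct effects are
\[
\delta(a)=Y(a,M(1))-Y(a,M(0)),\qquad \xi(a)=Y(1,M(a))-Y(0,M(a)).
\]
Their means are the ACME $\bar\delta(a)$ and the NDE $\bar\xi(a)$. Their means among compliers are the local parameters $\bar\delta^l(a)$ and $\bar\xi^l(a)$. We write
\[
Y_a=Y(a,M(a)),\qquad X_a=(Y_a,M(a)),\qquad W=Y(1,M(0)).
\]
Thus $X_a$ is the pair observed under treatment $a$, and $\delta(1)=Y_1-W$, $\xi(0)=W-Y_0$.

\subsection{Identification}

For a binary index $x$ we put $x'=1-x$, and a $+$ in a subscript denotes summation over that index. Under Assumptions \ref{a1} and \ref{a3}, the observed distribution $p$ satisfies
\[
p_{yma.z}=\pr(Y=y,M=m,A=a\mid Z=z)=\pr(X_a=(y,m),\,A(z)=a).
\]
Since $\one\{A(a)=a\}-\one\{A(a')=a\}=S$ for both values of $a$, we have
\begin{equation}\label{eq:c}
c_{ym.a}:=p_{yma.a}-p_{yma.a'}=\E\big[S\,\one\{X_a=(y,m)\}\big],\qquad c_{++.a}=\pi .
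\end{equation}
Under Assumptions \ref{a1}--\ref{a4}, therefore, $\pi>0$, and $c_{ym.a}\geq0$ is the mass of compliers with $X_a=(y,m)$. Likewise $p_{yma.a'}$ is then the mass of individuals with $X_a=(y,m)$ who take treatment $a$ under either assignment.

An interval is \emph{sharp at $p$} under given assumptions if it is exactly the set of values taken by the parameter over the models that satisfy the assumptions and generate $p$. It is \emph{sharp} if this holds at every $p$ that the assumptions allow.

\section{Bounds on Population Parameters}
\label{sec:pop}

\subsection{Bounds under Minimal Assumptions}
\label{sec:minimal}

Define the observable quantities
\[
u_{ya}=1-p_{y'+a.a},\qquad g_{yma}=c_{ym.a}-c_{+m'.a'},\qquad D_{ya}=\max\{0,\,g_{y0a},\,g_{y1a}\}.
\]
Without defiers, $u_{ya}$ will be the largest possible value of $\pr(Y_a=y)$, and $D_{ya}$ the smallest possible value of $\pr(Y(a,M(a'))=y)$. To allow for defiers, let
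\[
e_{yma}=\min\{p_{ym'a'.a},\,p_{y'+a.a'}\},\qquad D^*_{ya}=\max\{0,\,g_{y0a}-e_{y0a},\,g_{y1a}-e_{y1a}\}.
\]

\begin{theorem}\label{thm:pop}
{\rm(a)} Under Assumptions \ref{a1}--\ref{a4}, the following bounds hold and are sharp:
\begin{align}
D_{01}-u_{01}&\leq\bar\delta(1)\leq u_{11}-D_{11}, &
D_{10}-u_{10}&\leq\bar\delta(0)\leq u_{00}-D_{00},\label{eq:acme}\\
D_{00}-u_{01}&\leq\bar\xi(1)\leq u_{11}-D_{10}, &
D_{11}-u_{10}&\leq\bar\xi(0)\leq u_{00}-D_{01}.\label{eq:nde}
\end{align}
{\rm(b)} Under Assumptions \ref{a1}--\ref{a3} alone, \eqref{eq:acme} holds unchanged, and \eqref{eq:nde} holds with $D^*$ in place of $D$. These bounds are sharp under Assumptions \ref{a1}--\ref{a3} at every $p$ allowed by Assumptions \ref{a1}--\ref{a4}.
\end{theorem}

Written out, the upper bound on $\bar\delta(1)$ and the lower bound on $\bar\xi(0)$ in part (a) are
\begin{align*}
\bar\delta(1)&\leq\min\left\{\begin{array}{c}
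p_{+00.0}+p_{+10.1}+p_{101.1}+p_{111.0}\\
p_{+00.1}+p_{+10.0}+p_{101.0}+p_{111.1}\\
1-p_{0+1.1}
\end{array}\right\},\\
\bar\xi(0)&\geq\max\left\{\begin{array}{c}
p_{+00.1}+p_{111.1}+p_{010.0}-p_{100.0}-p_{111.0}-1\\
p_{+10.1}+p_{101.1}+p_{000.0}-p_{110.0}-p_{101.0}-1\\
p_{0+0.0}-1
\end{array}\right\}.
\end{align*}
The intervals for $\bar\delta(1)$ and $\bar\xi(0)$ agree entry by entry with those in Section 3.1 of \citet{liang2025}. For the other two parameters, if $[L,U]$ denotes the interval in part (a), the interval printed there is
\begin{equation}\label{eq:printed}
[L+p_{111.0},\ U-p_{011.0}]\ \text{ for }\bar\delta(0),\qquad
[L+p_{011.0},\ U-p_{111.0}]\ \text{ for }\bar\xi(1).
\end{equation}
Since $[L,U]$ is sharp, these intervals omit possible values whenever an extra term is nonzero.

Part (b) confirms for the ACME the assertion of \citet{liang2025} that Assumption \ref{a4} adds no information when the data are compatible with it. For the NDE, the assumption adds information exactly when one of the relevant $D^*_{ya}$ is smaller than $D_{ya}$.

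\subsection{Bounds under Monotonicity Assumptions}

\citet{liang2025} also considered six combinations of the following restrictions, each imposed in addition to Assumptions \ref{a1}--\ref{a4}.

\begin{assumption}\label{a5}
$M(1)\geq M(0)$ almost surely.
\end{assumption}

\begin{assumption}\label{a6}
$Y(a,1)\geq Y(a,0)$ almost surely, for both $a$.
\end{assumption}

\begin{assumption}\label{a7}
$Y(1,m)\geq Y(0,m)$ almost surely, for both $m$.
\end{assumption}

Theorem \ref{thm:mono} in Appendix B gives the sharp population and local bounds for all six combinations. It is not needed for the main results.

\section{Bounds on Local Parameters}
\label{sec:local}

Under Assumptions \ref{a1}--\ref{a4}, equation \eqref{eq:c} identifies
\[
r_{ym.a}=\pr(X_a=(y,m)\mid S=1)=c_{ym.a}/\pi ,
\]
and hence the local average treatment effect $\tau^l=r_{1+.1}-r_{1+.0}$ of \citet{angrist1996}. Put
\[
b_{ya}=(c_{y+.a}-D_{ya})/\pi=\min\{r_{y+.a},\ r_{y0.a}+r_{+0.a'},\ r_{y1.a}+r_{+1.a'}\}.
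\]

\begin{theorem}\label{thm:local}
Under Assumptions \ref{a1}--\ref{a4}, the bounds
\[
-b_{01}\leq\bar\delta^l(1)\leq b_{11},\qquad -b_{10}\leq\bar\delta^l(0)\leq b_{00}
\]
hold and are sharp. So are the resulting bounds on $\bar\xi^l(a)=\tau^l-\bar\delta^l(a')$.
\end{theorem}

These are the bounds in Section 4 of \citet{liang2025}, whose $p_{ym.z}$ is our $r_{ym.z}$. In their identification formula for this probability, the numerator $\pr(Y=y,M=m\mid Z=z)$ should be $c_{ym.z}$; otherwise the four probabilities sum to $1/\pi$. For $\pi=1$, Theorem \ref{thm:local} gives the bounds of \citet{sjolander2009}.

\section{Analysis of Two Examples}
\label{sec:examples}

The following populations show that both corrections are necessary.

\begin{example}[The extra terms]\label{ex:terms}
Half of the individuals are compliers with $M(a)=0$ and $Y(a,m)=0$ for all $a,m$. The other half are always-takers with $M(a)=a$ and $Y(a,m)=\one\{a=m\}$. Assumptions \ref{a1}--\ref{a5} hold, and
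\[
p_{000.0}=p_{111.0}=p_{001.1}=p_{111.1}=\tfrac12,\qquad \bar\delta(0)=-\tfrac12,\qquad \bar\xi(1)=\tfrac12 .
\]
The printed bounds \eqref{eq:printed} would give
\[
\bar\delta(0)\geq p_{000.0}+p_{010.0}+p_{111.0}-1=0,\qquad
\bar\xi(1)\leq 1-p_{001.1}-p_{011.1}-p_{111.0}=0.
\]
Replacing $Y$ by $1-Y$ refutes the other two endpoints in \eqref{eq:printed}.
\end{example}

\begin{example}[Defiers]\label{ex:defiers}
Take three equally likely types, all with $Y(0,0)=Y(0,1)=1$:
\begin{center}
\begin{tabular}{lcccc}
\toprule
Type & $(M(0),M(1))$ & $Y(1,m)$ & $(Y,M,A)$ if $Z=0$ & $(Y,M,A)$ if $Z=1$\\
\midrule
complier & $(0,1)$ & $m$ & $(1,0,0)$ & $(1,1,1)$\\
complier & $(1,0)$ & $0$ & $(1,1,0)$ & $(0,0,1)$\\
defier   & $(0,0)$ & $0$ & $(0,0,1)$ & $(1,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
Assumptions \ref{a1}--\ref{a3} hold and $\bar\xi(0)=-1$, whereas the lower bound in \eqref{eq:nde} is $-2/3$. The same $p$ arises without defiers, from equal shares of compliers with $X_0=X_1=(1,1)$, always-takers with $X_1=(0,0)$ and never-takers with $X_0=(1,0)$. So \eqref{eq:nde} needs Assumption \ref{a4} even when the data are compatible with it. Here $D^*_{11}=0$, and Theorem \ref{thm:pop}(b) gives the correct lower bound $-1$.
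\end{example}

\section{Additional Remarks}
\label{sec:remarks}

If nobody assigned to control is treated, then $p_{ym1.0}=0$. The extra terms in \eqref{eq:printed} and all the $e_{yma}$ then vanish, and Theorem \ref{thm:pop} coincides with the original statement. This is the case in the JOBS II trial analyzed by \citet{liang2025}.

Excluding defiers does not narrow the bounds on the average treatment effect when the data allow their absence \citep{balke1997,bai2024}. \citet{kamat2019} showed by linear programming that it can narrow the bounds on the joint distribution of the potential outcomes, and his formulas contain a minimum similar to $e_{yma}$. By Theorem \ref{thm:pop}(b), the ACME behaves like the average treatment effect in this respect, and the NDE like the joint distribution.

When the data force the existence of defiers, the bounds of Theorem \ref{thm:pop}(b) are valid but need not be sharp. For instance, suppose that everyone is a defier, all outcomes are $0$, and $M(0)=M(1)$ is a fair coin. Then \eqref{eq:acme} gives $\bar\delta(1)\leq1/2$, although the data force $Y_1=0$. \citet{liang2025} do not claim sharpness in this situation either. They mention longer expressions without stating them, and we do not derive those.

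\newpage
\appendix
\section*{Appendix}

\subsection*{A \ Derivation of the Bounds}

We prove Theorems \ref{thm:pop} and \ref{thm:local}. The parameters are linear under mixtures of models that generate the same $p$, so for sharpness it suffices to attain the endpoints.

Two relabelings preserve each of Assumptions \ref{a1}--\ref{a4}. Replacing $Y$ by $1-Y$ changes the sign of every effect and flips the index $y$ in the observable quantities. Replacing $(Z,A)$ by $(1-Z,1-A)$ turns $\delta(a),\xi(a)$ into $-\delta(a'),-\xi(a')$ and flips the index $a$ in $u$, $D$, $D^*$ and $b$. Hence we need only treat the upper bounds on
\[
\bar\delta(1)=\E[Y_1-W],\qquad -\bar\xi(0)=\E[Y_0-W],
\]
and, under Assumption \ref{a4}, on $\pi\bar\delta^l(1)=c_{1+.1}-\E[SW]$.

\paragraph{Step 1: Validity.}
Let $U_a=Y_a$ if $A(a)=a$, and $U_a=1$ otherwise. Let
\[
G_m=\one\{X_1=(1,m)\}-\one\{M(0)\neq m\}.
\]
Then $\E[U_a]=u_{1a}$, and $\E[SG_m]=g_{1m1}$ by \eqref{eq:c}. We have $W\geq G_m$, because $G_m=1$ forces $M(0)=M(1)$ and hence $W=Y_1=1$. Since also $Y_a\leq U_a$ and $W\geq0$,
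\begin{equation}\label{eq:key}
Y_a-W\leq U_a\quad\text{always},\qquad\quad Y_a-W\leq U_a-SG_m\quad\text{if }S\geq0 .
\end{equation}
Without defiers, taking expectations gives $\E[Y_a-W]\leq u_{1a}-D_{11}$. Likewise $SW\geq\max\{0,SG_m\}$ gives $\E[SW]\geq D_{11}$, that is, $\bar\delta^l(1)\leq b_{11}$.

\paragraph{Step 2: Sharpness.}
Let $p$ be allowed by Assumptions \ref{a1}--\ref{a4}, so that all $c_{ym.a}\geq0$. Build a population as follows.
\begin{itemize}
\item For each $(y,m,a)$, take mass $p_{yma.a'}$ with $A(0)=A(1)=a$, $X_a=(y,m)$ and $X_{a'}=(1,m')$.
\item Let the compliers be the points of $[0,\pi]$. For each $a$, cut this interval into pieces of lengths $c_{ym.a}$ on which $X_a=(y,m)$. For $a=1$, put $X_1=(1,0)$ at the left end and $X_1=(1,1)$ at the right end. For $a=0$, put the pieces with $M(0)=1$ to the left of those with $M(0)=0$.
\item Set the remaining outcomes, $Y(a,m)$ with $m\neq M(a)$, to $0$.
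\end{itemize}
The cell $(y,m,a)$ receives mass $p_{yma.a'}$ when $Z=a'$, and $p_{yma.a'}+c_{ym.a}=p_{yma.a}$ when $Z=a$. So this is a model without defiers that generates $p$.

By construction $Y_a=U_a$, and $W=1$ exactly for the compliers with $Y_1=1$ and $M(0)=M(1)$. Among compliers, $\{X_1=(1,m)\}$ and $\{M(0)=m\}$ are intervals of lengths $c_{1m.1}$ and $\pi-c_{+m'.0}$ that start from opposite ends of $[0,\pi]$. They overlap in length $\max\{0,g_{1m1}\}$. As $g_{101}+g_{111}=c_{1+.1}-\pi\leq0$, at most one of the two overlaps is positive. Thus $\E[W]=\E[SW]=D_{11}$, and all three bounds of Step 1 are attained. This proves Theorem \ref{thm:pop}(a) and Theorem \ref{thm:local}.\qed

\paragraph{Step 3: Defiers.}
For a defier, the second inequality in \eqref{eq:key} would read $Y_a-W\leq1+G_m$. It fails only if $Y_a=1$, $W=0$ and $G_m=-1$, and then it fails by $1$. In that case $M(0)=m'$ and $X_1\neq(1,m)$. Also $X_1\neq(1,m')$, since otherwise $W=Y_1=1$. Hence $Y_1=0$.

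So the inequality never fails for $a=1$, and $\bar\delta(1)\leq u_{11}-D_{11}$ holds under Assumptions \ref{a1}--\ref{a3}. For $a=0$ it fails only for defiers with $X_0=(1,m')$ and $Y_1=0$. They are counted in both $p_{1m'0.1}$ and $p_{0+1.0}$, so their mass is at most $e_{1m1}$. Taking expectations gives $\E[Y_0-W]\leq u_{10}-D^*_{11}$.

Now let $p$ be allowed by Assumptions \ref{a1}--\ref{a4}. Step 2 attains the first of these bounds, and also the second if $D_{11}=0$. Otherwise choose $m$ with $g_{1m1}>0$, so that $g_{1m'1}<0$, and put $\varepsilon=\min\{g_{1m1},e_{1m1}\}$. Take mass $\varepsilon$ of defiers with $M(0)=m'$, $Y(0,\cdot)=1$ and $Y(1,\cdot)=0$, dividing them between the values of $M(1)$ so that they fit in the cells $p_{001.0}$ and $p_{011.0}$.

Subtract their contribution from $p$. The remainder is nonnegative and has mass $1-\varepsilon$ in each arm. No $c$ decreases, $g_{1m1}$ decreases by $\varepsilon$, and $g_{1m'1}$ and $p_{0+0.0}$ do not change. Fill the remainder by the construction of Step 2, which works for any total mass. The defiers have $Y_0=1$ and $W=0$, so in the combined model
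\[
\E[Y_0]=\varepsilon+(1-\varepsilon-p_{0+0.0})=u_{10},\qquad \E[W]=g_{1m1}-\varepsilon=D^*_{11}.
\]
This proves Theorem \ref{thm:pop}(b).\qed

\subsection*{B \ Bounds under Monotonicity}

Write $\alpha_{ym}=p_{ym1.0}$ and $\nu_{ym}=p_{ym0.1}$ for the masses of always-takers and never-takers, and let
\[
\mu=r_{+1.1}-r_{+1.0},\qquad h=\min\{\mu,\,r_{11.1}-r_{11.0}\}-\max\{0,\,r_{10.0}-r_{10.1}\}.
\]
Tables \ref{tab:I} and \ref{tab:JK} define intervals $I$, $J$ and $K$ for each combination of assumptions.

\begin{table}[ht]
\centering
\caption{The interval $I$ for compliers.}\label{tab:I}
\begin{tabular}{lcc}
\toprule
Assumptions 1--4 and & Lower endpoint & Upper endpoint\\
\midrule
5 & $-\min\{\mu,r_{01.1}\}$ & $\min\{\mu,r_{11.1}\}$\\
6 & $-\min\{r_{00.1},r_{+1.0}\}$ & $\min\{r_{11.1},r_{+0.0}\}$\\
7 & $-b_{01}$ & $\min\{\tau^l,\ r_{00.0}+r_{10.1},\ r_{01.0}+r_{11.1}\}$\\
5, 6 & $0$ & $\min\{\mu,r_{11.1}\}$\\
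5, 7 & $-\min\{\mu,r_{01.1}\}$ & $h$\\
5, 6, 7 & $0$ & $h$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{The intervals $J$ and $K$ for always-takers and never-takers.}\label{tab:JK}
\begin{tabular}{lcc}
\toprule
1--4 and & $J$ & $K$\\
\midrule
5 & $[-\alpha_{01}-\nu_{+0},\ \alpha_{11}+\nu_{+0}]$ & $[-\alpha_{0+}-\alpha_{11}-\nu_{1+},\ \alpha_{1+}+\alpha_{01}+\nu_{0+}]$\\
6 & $[-\alpha_{00}-\nu_{+1},\ \alpha_{11}+\nu_{+0}]$ & $[-\alpha_{0+}-\alpha_{11}-\nu_{1+},\ \alpha_{1+}+\alpha_{00}+\nu_{0+}]$\\
7 & $[-\alpha_{0+}-\nu_{++},\ \alpha_{1+}+\nu_{0+}]$ & $[0,\ \alpha_{++}+\nu_{0+}]$\\
5, 6 & $[0,\ \alpha_{11}+\nu_{+0}]$ & $[-\alpha_{0+}-\alpha_{11}-\nu_{1+},\ \alpha_{1+}+\nu_{0+}]$\\
5, 7 & $[-\alpha_{01}-\nu_{+0},\ \alpha_{11}+\nu_{00}]$ & $[0,\ \alpha_{1+}+\alpha_{01}+\nu_{0+}]$\\
5, 6, 7 & $[0,\ \alpha_{11}+\nu_{00}]$ & $[0,\ \alpha_{1+}+\nu_{0+}]$\\
\bottomrule
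\end{tabular}
\end{table}

\begin{theorem}\label{thm:mono}
Under the assumptions of each row, the sharp intervals for $\bar\delta^l(1)$, $\bar\delta(1)$ and $\bar\xi(0)$ are $I$, $\pi I+J$ and $\pi(\tau^l-I)+K$, where the operations are applied to sets. Those for $\bar\delta^l(0)$, $\bar\delta(0)$ and $\bar\xi(1)$ are obtained by replacing every $p_{yma.z}$ by $p_{y'm'a'.z'}$.
\end{theorem}

The local intervals agree with Appendix C of \citet{liang2025}. Some population entries in their Appendix B contain extra terms like those in \eqref{eq:printed}. For instance, Example \ref{ex:terms} violates their bound $\bar\delta(0)\geq-p_{011.0}-p_{100.0}$ under Assumptions \ref{a1}--\ref{a5}.

\begin{proof}
Flipping all of $Z,A,M,Y$ preserves each assumption and turns $\delta(a),\xi(a)$ into $\delta(a'),\xi(a')$. So the second assertion follows from the first. The triple $(X_0,X_1,W)$ satisfies $W=Y_1$ if $M(0)=M(1)$, and Assumptions \ref{a5}, \ref{a6} and \ref{a7} respectively add
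\[
M(0)\leq M(1),\qquad (Y_1-W)(M(1)-M(0))\geq0,\qquad Y_0\leq W.
\]
Conversely, in each row a triple with these properties extends to potential outcomes that satisfy the assumptions. If $M(0)=M(1)$, set $Y(a,m)=Y_a$. Otherwise only $Y(0,M(1))$ is undetermined; set it to $Y_0$ if Assumption \ref{a6} is imposed and to $0$ if not.

The data prescribe only the masses of the three compliance types and the distributions of $X_1$ for always-takers, of $X_0$ for never-takers, and of $X_0$ and $X_1$ separately for compliers. The three types can therefore be optimized separately.

\medskip\noindent\emph{Always-takers and never-takers.}
Both effects can be made zero by taking $X_0=X_1$. The value $\delta(1)=1$ requires $Y_1=1$, $W=0$ and $M(0)\neq M(1)$. The only further conditions are $(M(0),M(1))=(0,1)$ under Assumption \ref{a5} or \ref{a6}, and $Y_0=0$ under Assumption \ref{a7}. The value $\delta(1)=-1$ requires $Y_1=0$, $W=1$ and $M(0)\neq M(1)$. The only further conditions are that $(M(0),M(1))$ be $(0,1)$ under Assumption \ref{a5} and $(1,0)$ under Assumption \ref{a6}. Adding the masses of the cells that permit each value gives $J$.

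For $\xi(0)=W-Y_0$, a never-taker can have either value of $W$, by taking $M(1)=M(0)$. An always-taker can have either value of $Y_0$; it can have $W=Y_1$, and also $W\neq Y_1$ in the cells just listed. These choices are restricted only by $Y_0\leq W$ under Assumption \ref{a7}. This gives $K$.

\medskip
It remains to show that $I$ is sharp for $\bar\delta^l(1)=\tau^l-\bar\xi^l(0)$. From now on, probabilities are conditional on being a complier.

\medskip\noindent\emph{Rows containing Assumption \ref{a5}.}
The event $F=\{M(0)<M(1)\}$ has probability $\mu$. The margins allow exactly the following values of $t=\pr(Y_1=1,F)$ and $v=\pr(Y_0=1,F)$:
\[
\max\{0,\mu-r_{01.1}\}\leq t\leq\min\{\mu,r_{11.1}\},\qquad
\max\{0,\mu-r_{00.0}\}\leq v\leq\min\{\mu,r_{10.0}\}.
\]
Two binary variables can be coupled in a given order exactly when their means are in that order. Assumption \ref{a7} requires $Y_0\leq Y_1$ on each event $\{M(0)=M(1)=m\}$, so it adds $t\leq r_{11.1}-r_{11.0}$ and $v\geq r_{10.0}-r_{10.1}$. The latter implies $v\geq r_{10.0}-r_{+0.1}=\mu-r_{00.0}$.

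Now $\bar\delta^l(1)=t-w$, where $w=\pr(W=1,F)$ ranges over $[0,\mu]$, subject to $w\leq t$ under Assumption \ref{a6} and $w\geq v$ under Assumption \ref{a7}. The upper endpoint of $I$ comes from the largest $t$ and the smallest $v$ and $w$. The lower endpoint comes from $w=t$ under Assumption \ref{a6}, and otherwise from the smallest $t$ and $w=\mu$.

\medskip\noindent\emph{Assumption \ref{a6} alone.}
Every coupling of $X_0$ and $X_1$ is allowed, and $\delta(1)$ can always be $0$. It can be $1$ exactly on $\{X_1=(1,1),M(0)=0\}$, and $-1$ exactly on $\{X_1=(0,0),M(0)=1\}$. The largest probability of each intersection is the smaller of its two marginal probabilities.

\medskip\noindent\emph{Assumption \ref{a7} alone.}
Call the four pairs of values $X_1=(y,m)$, $X_0=(y',m)$ \emph{crossed}. Each has probability at least $\ell_{ym}=\max\{0,r_{ym.1}+r_{y'm.0}-1\}$. A coupling is allowed exactly when the crossed pairs with $y=0$ have no mass. In particular $\ell_{00}=\ell_{01}=0$.

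The lower bound $-b_{01}$ is valid by Theorem \ref{thm:local}. To attain it, place $X_1=(0,0)$ at the left end of $[0,1]$ and $X_1=(0,1)$ at the right end, and arrange the values of $X_0$ in the order $(1,1),(0,1),(0,0),(1,0)$. Then $\{X_1=(0,m)\}$ lies at the end opposite to both $\{X_0=(1,m)\}$ and $\{M(0)=m\}$. The first overlap is $\ell_{0m}=0$, so the coupling is allowed. The second overlaps sum over $m$ to $D_{01}/\pi$, as in Step 2. Setting $W=1$ whenever $M(0)\neq M(1)$ gives $\bar\delta^l(1)=D_{01}/\pi-r_{0+.1}=-b_{01}$.

The upper endpoint of $I$ equals $\tau^l-\max\{\ell_{10},\ell_{11}\}$. It is valid because $\xi(0)\geq0$, with $\xi(0)=1$ on the crossed pairs with $y=1$. To attain it, choose among all couplings one with the least total mass on crossed pairs, and apply the usual exchange argument. Suppose that a crossed pair has positive mass. Then no pair differing from it in both coordinates has positive mass, since exchanging partners between the two would produce uncrossed pairs and lower the total. Hence at most one crossed pair has positive mass, and by inclusion--exclusion that mass is its $\ell_{ym}$. So the coupling is allowed, and setting $W=Y_0$ whenever $M(0)\neq M(1)$ gives $\bar\xi^l(0)=\max\{\ell_{10},\ell_{11}\}$.
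\end{proof}

\end{document}
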